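\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,enumitem}
\usepackage[centering]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\VAR}{\mathrm{VaR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sig}{\overline{\sigma}}

\begin{document}

\title[Second order limits for the expected shortfall]{Second order limits for estimating the expected shortfall risk from mixing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
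We study the estimation of the expected shortfall at level $\alpha$ from $N$ observations of a stationary, geometrically $\beta$-mixing sequence with mixing time $\tau$.
Bartl and Eckstein state an error bound with two terms, one governed by the long-run variance and one by the Lipschitz constant $L$ of the quantile function.
We show that for $\tau\geq 2/\alpha$ no estimator satisfies such a bound: at confidence $1-\delta$, where $1\lesssim\log(1/\delta)\lesssim N/\tau$, a further error of order $(\ES-\VAR)(\tau\log(1/\delta)/N)^{3/2}$ is unavoidable, even if $L=0$.
We then construct an adversarially robust estimator that attains this term under second moment assumptions, provided that $N/\log(1/\delta)\gtrsim\tau\log N+\frac{\tau}{\alpha}\log\frac1\alpha$.
In the same range, for functions of Markov chains, we also determine the optimal dependence on $L$.
It has a phase transition when $N/\log(1/\delta)$ is of order $\tau^3\log^2\tau$: below this threshold every estimator pays for an irregular quantile function, and above it not even continuity is needed.
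\end{abstract}

\maketitle

\section{Introduction}

The expected shortfall measures the average size of the worst outcomes of a financial position.
For a loss $X$ and a level $\alpha\in(0,\frac12)$ it equals
\[\ES_\alpha(X):=\frac1\alpha\int_{1-\alpha}^1\VAR_u(X)\,du,
\qquad \VAR_u(X):=\inf\{x:\P(X\leq x)\geq u\}.\]
In practice it has to be estimated from a record $X_1,\dots,X_N$ of past losses, which are often heavy-tailed and dependent.

For independent data, Bartl and Eckstein \cite{BE} constructed an estimator whose error has the size predicted by the central limit theorem, plus a second order term that reflects the regularity of $u\mapsto\VAR_u(X)$.
They also state an extension to mixing data, with the long-run variance in place of the variance.
This article asks which second order terms are possible in that extension.

\subsection{The long-run variance}

Let $(X_t)_{t\in\Z}$ be strictly stationary, write $X=X_0$, and set
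\[q:=\VAR_{1-\alpha}(X),\qquad Y_t:=\frac{(X_t-q)_+}{\alpha},\qquad
\mu:=\E[Y_0]=\ES_\alpha(X)-q .\]
Thus $\mu$ is the gap between the expected shortfall and the value at risk.
The long-run variance of the estimation problem is
\[\sig^2:=\sum_{k\in\Z}\Cov[Y_0,Y_k].\]
Let $\beta(k)$ be the total variation distance between the joint law of $(X_t)_{t\leq0}$ and $(X_t)_{t\geq k}$ and the product of their laws.
We say that the sequence has \emph{mixing time} $\tau\geq1$ if
\begin{equation}\label{eq:mix}
\beta(k)\leq 4e^{-k/\tau}\qquad\text{for all }k\geq1 .
\end{equation}
Every geometrically $\beta$-mixing sequence satisfies \eqref{eq:mix} for some $\tau$.

Let $\mathcal P_\tau$ be the class of stationary sequences that satisfy \eqref{eq:mix}, for which $\E[X_+^2]<\infty$ and the series defining $\sig^2$ converges absolutely.
Let $\mathcal M_\tau\subset\mathcal P_\tau$ consist of the sequences of the form $X_t=\phi(M_t)$, where $(M_t)$ is a stationary Markov chain that itself satisfies \eqref{eq:mix}.
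The usual GARCH and stochastic volatility models are driven by a Markov chain in this way.

As in \cite{BE}, we use a parameter $\eps\in(0,1)$ and ask for failure probability $\delta=\exp(-cN\eps^2)$, so that $\eps^2$ is of order $\log(1/\delta)/N$.
Three combinations of $\eps$ and $\tau$ will appear:
\begin{equation}\label{eq:param}
\eta:=\tau\eps^2,\qquad \gamma:=\eta\log\frac1\eta,\qquad
\kappa:=\frac{\gamma\sqrt\tau}{\eps}=\tau\sqrt\eta\,\log\frac1\eta .
\end{equation}

\subsection{A lower bound for every estimator}

Suppose that $u\mapsto\VAR_u(X)$ is $L$-Lipschitz on $[1-2\alpha,1-\frac\alpha2]$.
For $\alpha\geq0.01$ and $e^{-1/\tau}<0.99$, and under conditions on $N$ and $\eps$, \cite[Theorem 6.1]{BE} asserts that a certain block estimator $\widetilde S_N$ satisfies
\begin{equation}\label{eq:BE}
\P\left(|\widetilde S_N-\ES_\alpha(X)|\geq\eps\sig+CL\eps^2\right)\leq2\exp(-cN\eps^2).
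\end{equation}
Our first result shows that a term is missing from \eqref{eq:BE}, whichever estimator is used.
By an estimator we mean any measurable function $\widehat R_N$ of $X_1,\dots,X_N$, which may depend on $\alpha$, $\eps$ and $\tau$.

\begin{theorem}\label{thm:lower1}
For every $A\geq1$ there is $c=c(A)>0$ such that the following holds.
Let $\tau\geq2/\alpha$, $\eta\leq c$ and $N\eps^2\geq1/c$.
For every estimator $\widehat R_N$ there is a sequence in $\mathcal M_\tau$ for which $u\mapsto\VAR_u(X)$ is constant on $[1-2\alpha,1-\frac\alpha2]$ and
\[\P\left(|\widehat R_N-\ES_\alpha(X)|>A\eps\sig+c\,\eta^{3/2}\mu\right)\geq\exp\left(-\frac{N\eps^2}{A}\right).\]
\end{theorem}

The example describes losses that accrue steadily and are booked only at random audit dates.
The assumption $\tau\gtrsim1/\alpha$ is needed: if $\alpha\tau$ is small, then $\eta^{3/2}\mu\lesssim\eps\sig$ for every sequence in $\mathcal P_\tau$ (Remark \ref{rem:fast}).

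\begin{remark}
With $\alpha=0.025$ and $\tau=80$, Theorem \ref{thm:lower1} contradicts \cite[Theorem 6.1]{BE}.
This is so whether the side condition there is read as $N\gtrsim\eps^{-4}$, as in its statement, or as $N\lesssim\eps^{-4}$, as in its proof.
(The definition of $\sig^2$ in \cite{BE} omits the factor $\alpha^{-2}$, which only strengthens the assertion.)
The step that fails is in \cite[Lemma 6.5]{BE}, where the variance of a block mean of length $m$ is bounded by $\sig^2/m$.
That bound can be false when some covariances are negative.
The results of \cite{BE} on independent data are not affected.
\end{remark}

\subsection{A matching estimator}

For fixed $\alpha$ and $\tau$, the missing term has order $\eps^3$, which is smaller than the term $L\eps^2$ in \eqref{eq:BE}.
The latter cannot be avoided by the plug-in estimator, even for independent data \cite[Proposition 3.4]{BE}.
To reach order $\eps^3$ we keep the median of blocks, but change what is computed on each block.
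In the following, $K$ is an absolute constant, fixed in the proof of Lemma \ref{lem:block}.

\begin{definition}\label{def:est}
Let $\ell$ be the smallest power of two with $\ell\geq\eps^{-2}$.
Let $u$ be the uniform distribution on $\{0,\dots,\ell-1\}$, let $w:=u*u*u$, and put
\[G_s(x):=x+\frac1\alpha\sum_i w_i\,(X_{s+i}-x)_+ .\]
Set $m:=4K\ell$, $n:=\lfloor\frac N{2m}\rfloor$, $s_j:=2(j-1)m+1$ and $I_j:=\{s_j,\dots,s_j+m-1\}$.
On the block $I_j$ compute
\[\widehat V_{I_j}:=\min_{x\in\R}\ \max_{0\leq k<K}G_{s_j+4k\ell}(x),\]
and let $\widehat V_N$ be a median of $\widehat V_{I_1},\dots,\widehat V_{I_n}$.
\end{definition}

Each block thus contains $K$ windows.
The smooth weights $w$ suppress the effect of the ends of a window.
Taking the maximum over the windows before minimizing counteracts the downward bias of the plug-in estimator.
The estimator does not depend on $\tau$, $L$ or $\sig$.

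\begin{theorem}\label{thm:upper}
There are absolute constants $c_0,c_1,c_2>0$ for which the following is true.
Let $(X_t)\in\mathcal P_\tau$, $N\eps^2\geq c_1$ and $\eta\log N\leq c_0$.
Suppose that at most $c_0N\eps^2$ observations are modified by an adversary.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\gamma\leq\alpha/8$ and $u\mapsto\VAR_u(X)$ is $L$-Lipschitz on $[1-2\alpha,1-\frac\alpha2]$, then with probability at least $1-\exp(-c_0N\eps^2)$,
\[|\widehat V_N-\ES_\alpha(X)|\leq c_2\left(\eps\sig+\eta^{3/2}\mu+\frac{L\gamma^2}{\alpha}\right).\]
\item Let $\tau\geq1/\alpha$. Assume either that $\tau\kappa\leq c_0$, or that $(X_t)\in\mathcal M_\tau$ and $\kappa\leq c_0$.
Then, with no assumption on the quantile function, with probability at least $1-\exp(-c_0N\eps^2)$,
\[|\widehat V_N-\ES_\alpha(X)|\leq c_2\left(\eps\sig+\eta^{3/2}\mu\right).\]
\end{enumerate}
\end{theorem}

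In particular, for fixed $\alpha$ and $\tau$ and small $\eps$, the term $L\eps^2$ in \eqref{eq:BE} is replaced by a multiple of $\mu\eps^3$ and the Lipschitz assumption disappears.
The constant in front of $\eps\sig$ can be made equal to one by rescaling $\eps$.

\subsection{When the quantile function matters}

For $\tau\geq2$ and small $\eta$, the condition $\kappa\lesssim1$ in part (ii) amounts to $\eps^{-2}\gtrsim\tau^3\log^2\tau$.
This asks for blocks that are far longer than the mixing time.
Our last result shows that it cannot be relaxed, and that when it fails the third term in part (i) is optimal, including the logarithm.

\begin{theorem}\label{thm:lower2}
For every $A\geq1$ there is $c=c(A)>0$ such that the following holds.
Let $\kappa\geq1/c$, $\eta\leq c$, $\gamma\leq\alpha$ and $N\eps^2\geq1/c$.
For every estimator $\widehat R_N$ there are $L>0$ and a $[0,1]$-valued sequence in $\mathcal M_\tau$ for which $u\mapsto\VAR_u(X)$ is $L$-Lipschitz on $(0,1)$ and
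\[\P\left(|\widehat R_N-\ES_\alpha(X)|>A\left(\eps\sig+\eta^{3/2}\mu\right)+c\,\frac{L\gamma^2}{\alpha}\right)\geq\exp\left(-\frac{N\eps^2}{A}\right).\]
\end{theorem}

The threshold arises from two competing effects on the frequency with which $q$ is exceeded in a window of length $\eps^{-2}$.
Condition \eqref{eq:mix} permits episodes of length about $\tau\log(1/\eta)$ that are too rare to appear in a typical window, and missing them shifts the frequency by about $\gamma$.
On the other hand, the number of exceedances is an integer, and together with mixing this forces the frequency to fluctuate by at least $\eps/\sqrt\tau$ in the class $\mathcal M_\tau$.
The ratio of these two quantities is $\kappa$.
If $\kappa$ is small, windows fall on both sides of the true frequency, and this is all that $\widehat V_N$ needs.

\medskip
\noindent
{\bf In summary:} let $\tau\geq2/\alpha$ and let $N$ and $\eps$ be in the range covered by the theorems.
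If the leading term is a constant multiple of $\eps\sig$, then the optimal remainder over $\mathcal M_\tau$ has order
\[\eta^{3/2}\mu\quad\text{if $\kappa$ is small},\qquad\qquad
\eta^{3/2}\mu+\frac{L\gamma^2}{\alpha}\quad\text{if $\kappa$ is large}.\]
Both lower bounds also apply to the larger class $\mathcal P_\tau$.
There, however, we can remove the term involving $L$ only for $\eps^{-2}\gtrsim\tau^5\log^2\tau$, and we do not know where between $\tau^3\log^2\tau$ and $\tau^5\log^2\tau$ the transition lies.
No attempt is made to optimize absolute constants.

\subsection{Related literature}

The closest work is \cite{BE}, from which we take the problem, the separated blocks, and the argument that turns a median of blocks into an adversarially robust estimator.
Asymptotic theory for the plug-in estimator under mixing can be found in \cite{Chen}.
Finite sample bounds for the expected shortfall of heavy-tailed mixing data were recently obtained in \cite{LT,MMAR}, together with minimax lower bounds in \cite{MMAR}.
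Those bounds are expressed through moments and mixing coefficients rather than through $\sig$.
For sample means of bounded variables, the Bernstein inequalities of \cite{Adamczak,MPR} involve the long-run variance or the sum of the absolute covariances, with remainders at least linear in $\log(1/\delta)/N$.

It is classical that weighted means can have standard deviation of order $N^{-3/2}$ when the spectral density vanishes at the origin \cite{Adenstedt,Vitale}.
For Gaussian data this gives an error of order $N^{-3/2}\sqrt{\log(1/\delta)}$.
Theorem \ref{thm:lower1} shows that over $\mathcal M_\tau$ the remainder has to be larger by a factor $\log(1/\delta)$.

Several ingredients of our proofs are known.
The functions $G_s$ come from the variational formula of Rockafellar and Uryasev \cite{RU}, and $\widehat V_{I_j}$ is a worst-case expected shortfall in the sense of \cite{ZF}.
Lemma \ref{lem:sign} adapts the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}, which Peligrad \cite{Peligrad} carried over to $\varphi$-mixing sequences.
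Lemma \ref{lem:binary} quantifies the principle that bounded fluctuations of a count force periodicity \cite{AGL,Halasz}, and uses Gordin's martingale approximation \cite{Gordin}.
Lemma \ref{lem:count} follows the dyadic recursion of \cite{MPR}.
The lower bounds are two-point arguments, as in \cite{DLLO}.

\subsection{Structure of the paper}

Theorem \ref{thm:upper} is proved in Section \ref{sec:upper}.
Section \ref{sec:lower} contains the examples behind Theorems \ref{thm:lower1} and \ref{thm:lower2}, and can be read on its own.
We write $C$ for absolute constants that may change from line to line, and $a\lesssim b$ for $a\leq Cb$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Throughout this section the standing assumptions of Theorem \ref{thm:upper} are in force, with $c_1\geq3$.
Thus $\eta\leq c_0$ is small, $\eta\leq\gamma$, $\eps^{-2}\leq\ell<2\eps^{-2}$ and $\ell/\tau\geq1/\eta$.

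We use two standard facts.
First, if $U$ and $V$ have $\beta$-mixing coefficient $\beta$, then $|\Cov[U,V]|\leq\beta$ when both take values in $[0,1]$, and $|\Cov[U,V]|\leq2\beta$ when both take values in the complex unit disc.
Second, let $(Z_t)$ be stationary with absolutely summable covariances $\rho_k$, and let $v$ be a finitely supported sequence.
Write $v^{(k)}_i:=v_{i+k}$ and $\nabla v:=v^{(1)}-v$.
Expanding the square gives
\begin{equation}\label{eq:var}
\Var\Big[\sum_iv_iZ_i\Big]=\|v\|_2^2\sum_k\rho_k-\frac12\sum_k\rho_k\|v-v^{(k)}\|_2^2 ,
\end{equation}
and $\|v-v^{(k)}\|_p\leq|k|\,\|\nabla v\|_p$ for $p=1,2$.

\subsection{The linear term}

The variable $G_s(q)=q+\sum_iw_iY_{s+i}$ has mean $\ES_\alpha(X)$, and we start by bounding its variance.
By \eqref{eq:var}, only negative covariances need to be controlled.
Since $Y_t\geq0$, this is possible with two moments.

\begin{lemma}\label{lem:neg}
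If $U,V\geq0$ are square integrable and have mixing coefficient $\beta$, then
\[-\Cov[U,V]\leq\min\left\{\E[U]\E[V],\ 2\beta^{1/3}\|U\|_2\|V\|_2\right\}.\]
\end{lemma}
\begin{proof}
The first bound holds because $\E[UV]\geq0$.
For the second we may assume that $\beta>0$ and $\|U\|_2=\|V\|_2=1$.
Set $a:=\beta^{-1/3}$, $U':=\min\{U,a\}$ and $V':=\min\{V,a\}$.
As $(x-a)_+\leq x^2/(4a)$, both $\E[U-U']$ and $\E[V-V']$ are at most $1/(4a)$. Hence
\[\E[UV]\geq\E[U'V']\geq\E[U']\E[V']-\beta a^2\geq\E[U]\E[V]-\frac1{2a}-\beta a^2.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:linear}
We have $\Var[\sum_iw_iY_i]\lesssim\eps^2\sig^2+\eta^3\mu^2$.
\end{lemma}
\begin{proof}
Let $d$ be the power of two in $[\tau,2\tau)$, so that $d$ divides $\ell$.
Put $Z_t:=\frac1d\sum_{i=0}^{d-1}Y_{t+i}$ and $z:=\|Z_0\|_2\geq\mu$.
The covariances $\rho_k$ of $(Z_t)$ sum to $\sig^2$.

\medskip\noindent
\emph{Step 1:} We bound $z$.
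For every $k$, the mixing coefficient of $Z_0$ and $Z_k$ is at most $Ce^{-|k|/\tau}$.
The geometric mean of the two bounds in Lemma \ref{lem:neg} gives
\begin{equation}\label{eq:negcov}
-\rho_k\leq Ce^{-|k|/(6\tau)}\mu z .
\end{equation}
Since the $Y_t$ are nonnegative, $\sum_{|k|<d}Z_k\geq dZ_0$, and therefore $\sum_{|k|<d}\rho_k\geq dz^2-2d\mu^2$.
Using \eqref{eq:negcov} for the remaining $k$,
\begin{equation}\label{eq:sigmalower}
\sig^2\geq d\,(z^2-C\mu z).
\end{equation}
It follows that $z^2\lesssim\sig^2/\tau+\mu^2$.

\medskip\noindent
\emph{Step 2:} Let $v:=u*u$, so that $\|v\|_2^2\leq1/\ell$ and $\|\nabla v\|_2^2=2/\ell^3$.
The variable $\sum_iw_iY_i$ is the average of the identically distributed variables $\sum_iv_iZ_{i+jd}$ over $0\leq j<\ell/d$.
By \eqref{eq:var} and \eqref{eq:negcov},
\[\Var\Big[\sum_iw_iY_i\Big]\leq\Var\Big[\sum_iv_iZ_i\Big]
\leq\frac{\sig^2}{\ell}+\frac{Cz^2}{\ell^3}\sum_kk^2e^{-|k|/(6\tau)}
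\lesssim\eps^2\sig^2+\eta^3z^2 .\]
Step 1 completes the proof, because $\eta^3/\tau\leq\eps^2$.
\end{proof}

\begin{remark}\label{rem:fast}
As $\P(Z_0>0)\leq2\alpha\tau$, the Cauchy--Schwarz inequality gives $\mu\leq\sqrt{2\alpha\tau}\,z$.
If $\alpha\tau$ is below a small absolute constant, \eqref{eq:sigmalower} therefore yields $\sig^2\geq\tau\mu^2/2$, and so $\eta^{3/2}\mu\lesssim\eta\,\eps\sig$.
\end{remark}

\subsection{The frequency of exceedances}

The next lemma says that a weighted average of bounded variables cannot stay on one side of its mean by more than $2\gamma$.

\begin{lemma}\label{lem:sign}
There are absolute constants $p_0,C_1>0$ with the following property.
Let $(B_t)$ be a stationary $[0,1]$-valued sequence that satisfies \eqref{eq:mix}.
Set $s^2:=\sum_k\Cov[B_0,B_k]$ and $W:=\sum_iw_i(B_i-\E[B_0])$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Each of the events $\{W\leq2\gamma\}$ and $\{W\geq-2\gamma\}$ has probability at least $p_0$.
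\item If $\eps s\geq C_1\gamma$, the same is true of $\{W\leq0\}$ and $\{W\geq0\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1:}
For an interval $I$, let $W_I$ be the part of the sum $W$ with $i\in I$.
We have $0\leq w_i\leq1/\ell$ and $|w_{i+1}-w_i|\leq1/\ell^2$, and $w$ is supported on $\{0,\dots,3\ell-3\}$.
Thus $v:=w\one_I$ satisfies $\|\nabla v\|_1\leq5/\ell$ and $\|v-v^{(k)}\|_2^2\leq5|k|/\ell^2$.
Moreover $\frac1{3\ell}\leq\|w\|_2^2\leq\frac1\ell$ and $|\Cov[B_0,B_k]|\leq4e^{-|k|/\tau}$.
By \eqref{eq:var},
\begin{equation}\label{eq:W}
\E[W_I^2]\leq\eps^2s^2+C\eta^2\qquad\text{and}\qquad\E[W^2]\geq\tfrac16\eps^2s^2-C\eta^2 .
\end{equation}
In particular, $y:=10\max_I\|W_I\|_2$ satisfies $y\lesssim\|W\|_2+\eta$.

\medskip\noindent
\emph{Step 2:} We claim that $\|W\|_4\lesssim\|W\|_2+\gamma$.

Cover the support of $w$ by $r\lesssim1/\eta$ consecutive cells of length $\lceil\tau\rceil$.
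The contribution of one cell to $W$ is at most $2\eta$ in absolute value.
Let $S_k$ be the contribution of the first $k$ cells, with $S_k=W$ for $k\geq r$, and set
\[g:=\lceil5\log(1/\eta)\rceil,\qquad T_k:=W-S_{k+g},\qquad D:=y+2(g+1)\eta\lesssim\|W\|_2+\gamma .\]
Then $|W-S_k-T_k|\leq2g\eta$ and $\P(|T_k|>y)\leq\frac1{100}$.
The mixing coefficient of $(S_1,\dots,S_k)$ and $T_k$ is at most $b:=4\eta^5$.

Fix $x\geq0$. Let $E_k$ be the event that $k$ is the first index with $|S_k|>x+D$, and put
\[E:=\bigcup_{k\leq r}E_k,\qquad E':=\bigcup_{k\leq r}\big(E_k\cap\{|T_k|>y\}\big).\]
Then $\P(E')\leq\frac1{100}\P(E)+rb$.
On $E\setminus E'$ we have $x<|W|\leq x+2D$, and outside $E$ we have $|W|\leq x+D$.
Hence $\P(E)\leq\P(|W|>x)+\P(E')$ and
\[\P(|W|>x+2D)\leq\P(E')\leq\tfrac1{99}\P(|W|>x)+2rb .\]
Iterating, $\P(|W|>2jD)\leq99^{-j}+3rb$ for all $j\geq0$.
Since $|W|\leq1$, integration gives $\E[W^4]\lesssim D^4+rb\lesssim D^4+\eta^4$, as claimed.

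\medskip\noindent
\emph{Step 3:}
If $\|W\|_2<\gamma$, then $\P(|W|\leq2\gamma)\geq\frac34$.
Otherwise $\|W\|_4\lesssim\|W\|_2$ by Step 2.
In that case, since $W$ is centred, H\"older's inequality gives
\[\frac{\E[W^2]^3}{\E[W^4]}\leq\E[|W|]^2=4\E[W_+]^2\leq4\E[W^2]\,\P(W>0),\]
so that $\P(W>0)\gtrsim1$, and likewise $\P(W<0)\gtrsim1$.
This proves (a).
If $\eps s\geq C_1\gamma$ with $C_1$ large, then $\|W\|_2\geq\gamma$ by \eqref{eq:W}, which proves (b).
\end{proof}

To use part (b) we need a lower bound on $s$.
There is none for general bounded sequences, but there is one for indicators.

\begin{lemma}\label{lem:binary}
Let $\tau\geq1/\alpha$, and let $(B_t)$ be a stationary $\{0,1\}$-valued sequence with mean $\alpha$ that satisfies \eqref{eq:mix}.
Then its long-run variance satisfies $s^2\gtrsim\tau^{-3}$.
If $B_t=\phi(M_t)$ for a stationary Markov chain $(M_t)$ that satisfies \eqref{eq:mix}, then $s^2\gtrsim\tau^{-1}$.
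\end{lemma}
\begin{proof}
\emph{Step 1:}
Suppose that
\begin{equation}\label{eq:cob}
B_t-\alpha=U_{t-1}-U_t+R_t,
\end{equation}
where $(U_t)$ is stationary, and that for some integer $h_0$ the variables $U_0$ and $U_h$ have mixing coefficient at most $\frac14$ for all $h\geq h_0$.
As $\alpha<\frac12$, there is an integer $h\in[h_0,h_0+\frac1\alpha]$ with $\cos(2\pi\alpha h)\leq0$.
Since $B_1+\dots+B_h$ is an integer,
\[e^{2\pi\mathrm i(U_h-U_0)}=e^{2\pi\mathrm i\alpha h}\,e^{2\pi\mathrm i(R_1+\dots+R_h)} .\]
The expectation of the left-hand side is within $\frac12$ of the nonnegative number $|\E[e^{2\pi\mathrm iU_0}]|^2$.
The expectation of the right-hand side is within $2\pi\|R_1+\dots+R_h\|_2$ of $e^{2\pi\mathrm i\alpha h}$, which has distance one from $[0,\infty)$.
Therefore
\begin{equation}\label{eq:phase}
\|R_1+\dots+R_h\|_2\geq\frac1{4\pi}.
\end{equation}

\medskip\noindent
\emph{Step 2:}
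In the general case, \eqref{eq:cob} holds for every integer $r\geq1$ with
\[U_t:=\sum_{i=1}^r\Big(1-\frac{i-1}r\Big)(B_{t+i}-\alpha),\qquad R_t:=\frac1r\sum_{i=1}^r(B_{t+i}-\alpha),\]
and we may take $h_0:=r+\lceil3\tau\rceil$.
Here $R_1+\dots+R_h=\sum_iv_i(B_i-\alpha)$, where $v:=\frac1r\one_{[1,r]}*\one_{[1,h]}$ satisfies $\|v\|_2^2\leq h$ and $\|\nabla v\|_2^2=2/r$.
By \eqref{eq:var} and \eqref{eq:phase},
\[(4\pi)^{-2}\leq hs^2+C\tau^3/r .\]
Choosing $r$ of order $\tau^3$ with a large constant gives $s^2\gtrsim1/h\gtrsim\tau^{-3}$.

\medskip\noindent
\emph{Step 3:}
In the Markov case set $U_t:=\sum_{i\geq1}\E[B_{t+i}-\alpha\,|\,M_t]$.
The series converges in $L^2$, because
\[\|\E[B_i-\alpha\,|\,M_0]\|_2^2=\Cov\big[\E[B_i\,|\,M_0],B_i\big]\leq4e^{-i/\tau}.\]
By the Markov property, the variables $R_t$ defined through \eqref{eq:cob} are stationary martingale differences.
Their partial sums differ from those of $B_t-\alpha$ by a term that is bounded in $L^2$, so $\E[R_t^2]=s^2$.
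With $h_0:=\lceil3\tau\rceil$, \eqref{eq:phase} gives $s^2\gtrsim1/h\gtrsim\tau^{-1}$.
\end{proof}

\subsection{From one block to the median}

Let $\Delta$ denote the right-hand side of the estimate in part (i) or (ii) of Theorem \ref{thm:upper}, according to the case at hand.
The next two lemmas concern the unmodified data.

\begin{lemma}\label{lem:block}
For a suitable choice of $K$, $c_0$ and $c_2$, and for every $j$,
\[\P\big(|\widehat V_{I_j}-\ES_\alpha(X)|>\Delta\big)\leq\tfrac1{40}.\]
\end{lemma}
\begin{proof}
Fix $K$ such that $(1-p_0)^K\leq\frac1{400}$.
The $K$ windows in $I_j$ are at distance at least $\ell$ from each other.
Hence, if each window carries an event of probability at least $p_0$, the probability that none of these events occurs is at most
\begin{equation}\label{eq:none}
(1-p_0)^K+4Ke^{-1/\eta}\leq\tfrac1{200},
\end{equation}
provided that $c_0$ is small.

\medskip\noindent
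\emph{Step 1:}
Write $G^k:=G_{s_j+4k\ell}$ and $H(x):=\max_k(G^k(x)-G^k(q))$.
The function $H$ is convex with $H(q)=0$, and
\[|\widehat V_{I_j}-\ES_\alpha(X)|\leq\max_k|G^k(q)-\ES_\alpha(X)|+\Big|\min_xH(x)\Big| .\]
By Lemma \ref{lem:linear} and Chebyshev's inequality, the first term is at most $C(\eps\sig+\eta^{3/2}\mu)$ outside an event of probability $\frac1{200}$.
It remains to bound $H$ from below.

Let $(\xi_t)$ be i.i.d.\ uniform variables on $(0,1)$, independent of everything else.
Adjoining them changes neither the mixing coefficients nor the Markov property.
Since $\P(X>q)\leq\alpha\leq\P(X\geq q)$, there is $\vartheta\in[0,1]$ for which
\[B_t:=\one_{\{X_t>q\}}+\one_{\{X_t=q,\ \xi_t\leq\vartheta\}}\]
has mean $\alpha$.
For all $x$ we have $(X_t-x)_+\geq B_t(X_t-x)=(X_t-q)_+-B_t(x-q)$.
Setting $W^k:=\sum_iw_i(B_{s_j+4k\ell+i}-\alpha)$, we obtain
\begin{equation}\label{eq:subgrad}
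H(x)\geq-\frac{(x-q)W^k}{\alpha}\qquad\text{for all $x$ and $k$.}
\end{equation}

\medskip\noindent
\emph{Step 2:}
Consider case (ii).
Since $\gamma=\kappa\eps\tau^{-1/2}=(\tau\kappa)\eps\tau^{-3/2}$, Lemma \ref{lem:binary} shows that $\eps s\geq C_1\gamma$ under either assumption, if $c_0$ is small.
By Lemma \ref{lem:sign}(b) and \eqref{eq:none}, outside an event of probability $\frac2{200}$ there are $k,k'$ with $W^k\leq0\leq W^{k'}$.
Then $\min H=0$ by \eqref{eq:subgrad}.

\medskip\noindent
\emph{Step 3:}
Consider case (i). We may assume that $L>0$, as the case $L=0$ follows by letting $L\downarrow0$.
By Lemma \ref{lem:sign}(a), \eqref{eq:none} and \eqref{eq:subgrad}, outside an event of probability $\frac2{200}$,
\begin{equation}\label{eq:slope}
H(x)\geq-\frac{2\gamma}{\alpha}|x-q|\qquad\text{for all }x.
\end{equation}
Put $a:=8L\gamma$ and define the $[0,1]$-valued functions
\[f_+(x):=\frac1a\int_q^{q+a}\one_{\{x>y\}}\,dy,\qquad f_-(x):=\frac1a\int_{q-a}^q\one_{\{x>y\}}\,dy,\]
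so that
\[G^k(q\pm a)-G^k(q)=\pm\frac a\alpha\Big(\alpha-\sum_iw_if_\pm(X_{s_j+4k\ell+i})\Big).\]
As $4\gamma\leq\alpha/2$, the Lipschitz assumption gives $\VAR_{1-\alpha+4\gamma}(X)\leq q+a/2$.
Thus $\P(X>y)$ is at most $\alpha$ for $y\geq q$ and at most $\alpha-4\gamma$ for $y\geq q+a/2$, whence $\E[f_+(X)]\leq\alpha-2\gamma$.
In the same way, $\E[f_-(X)]\geq\alpha+2\gamma$.

Apply Lemma \ref{lem:sign}(a) and \eqref{eq:none} to the sequences $(f_\pm(X_t))$.
Outside an event of probability $\frac2{200}$ we get $H(q+a)\geq0$ and $H(q-a)\geq0$.
By convexity, $H\geq0$ outside $[q-a,q+a]$, and \eqref{eq:slope} yields $\min H\geq-16L\gamma^2/\alpha$.
In both cases the excluded events have total probability at most $\frac5{200}$.
\end{proof}

For $j\geq1$, let $J_j$ be the indicator of the event in Lemma \ref{lem:block}.

\begin{lemma}\label{lem:count}
If $c_0$ is small enough, then $\P(J_1+\dots+J_n\geq0.3n)\leq e^{-n/10}$.
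\end{lemma}
\begin{proof}
The function $\psi(k):=\log\E[\exp(J_1+\dots+J_k)]$ is nonnegative and nondecreasing, and $\psi(1)\leq\frac{e-1}{40}\leq\frac1{20}$.
With $r:=\lfloor4k\tau/m\rfloor$,
\[\sum_{j=1}^{2k}J_j\leq\sum_{j=1}^kJ_j+r+\sum_{j=k+r+1}^{2k+r}J_j .\]
The two sums on the right depend on observations at distance at least $(r+1)m\geq\frac m2+2k\tau$.
The covariance of their exponentials is therefore at most $4e^{-m/(2\tau)}\leq8\tau/m$.
Hence $\psi(2k)\leq2\psi(k)+r+8\tau/m$, and so
\[\frac{\psi(2k)}{2k}\leq\frac{\psi(k)}k+\frac{6\tau}m .\]
Since $\tau/m\leq\eta$ and $\eta\log N\leq c_0$, we have $\frac{6\tau}m\log_2(2n)\leq\frac1{20}$.
If $k$ is the power of two in $[n,2n)$, it follows that $\psi(n)\leq\psi(k)\leq k/10\leq n/5$.
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take $c_1:=16K$, so that $n\geq N\eps^2/(32K)$, and let $c_0\leq1/(320K)$.
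By Lemma \ref{lem:count}, with probability at least $1-\exp(-c_0N\eps^2)$ fewer than $0.3n$ of the block estimates have error larger than $\Delta$.
The adversary affects at most $c_0N\eps^2\leq0.1n$ blocks.
More than half of the block estimates thus remain within $\Delta$ of $\ES_\alpha(X)$, and so does their median.
\end{proof}

\section{On the optimality}\label{sec:lower}

In both proofs we construct two laws $\P$ and $\Q$ in $\mathcal M_\tau$.
Denote by $r_\P$ and $r_\Q$ the values under these laws of the error threshold in the theorem.
We verify that
\begin{equation}\label{eq:sep}
r_\P+r_\Q<\ES^\P_\alpha(X)-\ES^\Q_\alpha(X)
\end{equation}
and that, for every event $S$ determined by $X_1,\dots,X_N$,
\begin{equation}\label{eq:overlap}
\P(S^c)+\Q(S)\geq2\exp(-N\eps^2/A).
\end{equation}
This suffices. Indeed, take $S:=\{|\widehat R_N-\ES^\P_\alpha(X)|\leq r_\P\}$.
The estimator fails under $\P$ on $S^c$, and by \eqref{eq:sep} it fails under $\Q$ on $S$.

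\subsection{Losses booked at audit dates}

Let $\tau\geq2/\alpha$, so that $\tau>4$.
Let $(\xi_t)$ be i.i.d.\ variables that equal $+\infty$ with probability $1-1/\tau$ and otherwise have the density
\[f(x):=\frac2\tau\sin^2\Big(\frac{\pi x}\tau\Big)\one_{[0,\tau]}(x).\]
Call $t$ an \emph{audit} if $\xi_t<\infty$.
Let $(\zeta_t)$ be an independent i.i.d.\ Bernoulli$(p)$ sequence.
For $\theta\geq1$ and $h\geq0$ put $D_t:=\theta+h\zeta_t$ and
\begin{equation}\label{eq:audit}
Z_t:=\inf_{s\leq t}\big(\xi_s+D_{s+1}+\dots+D_t\big),\qquad X_t:=Z_{t-1}+D_t-Z_t .
\end{equation}
Then $Z_t=\min\{Z_{t-1}+D_t,\xi_t\}$.
In words, the loss $D_t$ is added to a backlog, and at an audit everything above the tolerance $\xi_t$ is booked.

\begin{lemma}\label{lem:audit}
The sequence $(X_t)$ belongs to $\mathcal M_\tau$, we have $\VAR_u(X)=0$ for $0<u\leq1-\frac\alpha2$, and
\[\ES_\alpha(X)=\mu=\frac{\theta+hp}{\alpha},\qquad\sig^2=\frac{h^2p(1-p)}{\alpha^2}.\]
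\end{lemma}
\begin{proof}
The process $M_t:=(Z_t,X_t)$ is a stationary Markov chain.
If $t\geq\tau$ is an audit, then $\xi_t\leq\tau$, while all terms in \eqref{eq:audit} with $s\leq0$ are at least $\tau$.
So if there is an audit in $[\tau,k-1]$, replacing $(\xi_s,\zeta_s)_{s\leq0}$ by an independent copy does not change $(M_t)_{t\geq k}$.
The mixing coefficients of the chain therefore satisfy
\[\beta(k)\leq(1-1/\tau)^{(k-\lceil\tau\rceil)_+}\leq e^{5/4}e^{-k/\tau}\leq4e^{-k/\tau}.\]
The time since the last audit is geometric, so $Z_t$ and $X_t$ have moments of all orders.
By Davydov's covariance inequality (see \cite[Chapter 1]{Rio}), the covariances of $(X_t)$ are absolutely summable.

Next, $X_t\geq0$, and $X_t=0$ unless $t$ is an audit.
Hence $\P(X>0)\leq\alpha/2$, which gives the claim on the quantiles and $Y_t=X_t/\alpha$.
The two formulas follow from $\sum_{t=1}^kX_t=\sum_{t=1}^kD_t+Z_0-Z_k$.
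\end{proof}

We compare a slightly increased accrual rate with an unusually large number of jumps.
The difference between the two accumulated losses is a sawtooth, which can be hidden in the tolerances.

\begin{proof}[Proof of Theorem \ref{thm:lower1}]
\emph{Step 1:}
Choose $\Lambda=\Lambda(A)\geq4$ so large that, with $\vartheta:=1/(128A^2\Lambda)$,
\begin{equation}\label{eq:Lambda}
\frac{2\log(2/\vartheta)}{\Lambda}+\frac{160}{\Lambda^2}\leq\frac1{2A}.
\end{equation}
Set
\[b:=\Big\lceil\frac\Lambda{\eps^2}\Big\rceil,\qquad h:=\frac{\eps\tau^{3/2}}{\Lambda},\qquad
\Delta:=\frac hb\in\Big[\frac{\eta^{3/2}}{2\Lambda^2},\,1\Big].\]
Let $\P$ correspond to $(\theta,p)=(1+\Delta,0)$ and $\Q$ to $(\theta,p)=(1,\vartheta/b)$.
By Lemma \ref{lem:audit}, the expected shortfalls differ by $(1-\vartheta)\Delta/\alpha>\Delta/(2\alpha)$.
Under both laws, $\mu\leq2/\alpha$ and
\[A\eps\sig\leq\frac{A\eps\Delta\sqrt{\vartheta b}}{\alpha}\leq\frac{A\Delta\sqrt{2\Lambda\vartheta}}{\alpha}=\frac\Delta{8\alpha}.\]
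If $c\leq1/(32\Lambda^2)$, then also $c\eta^{3/2}\mu\leq\Delta/(8\alpha)$, and \eqref{eq:sep} follows.

\medskip\noindent
\emph{Step 2:}
Let $I:=\{-2\lceil\tau\rceil,\dots,N\}$. Since $N\geq\tau/c^2$, we have $|I|\leq2N$.
Let $\mathcal T$ be the set of audits in $I$, and let $\mathcal B$ be the event that $\mathcal T$ meets $[-\lceil\tau\rceil,0]$ and $|\mathcal T|\leq8N/\tau$.
By Markov's inequality, $\mathcal B$ has probability at least $1-\frac1e-\frac14\geq\frac14$.

On $\mathcal B$ and for $0\leq t\leq N$, the infimum in \eqref{eq:audit} can be restricted to $s\in I$, by the argument in the proof of Lemma \ref{lem:audit}.
For a vector $x=(x_s)_{s\in I}$ with entries in $\R\cup\{\infty\}$ and a finite entry in $[-\lceil\tau\rceil,0]$, define
\[z_t(x):=\min_{s\in I,\,s\leq t}\big(x_s+(1+\Delta)(t-s)\big),\qquad
\Phi(x):=\big(z_{t-1}(x)+1+\Delta-z_t(x)\big)_{t=1}^N .\]
Under $\P$, on $\mathcal B$, the sample equals $\Phi(\xi)$.

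Under $\Q$, put $d_t:=\sum_{s\in I,\,s\leq t}(h\zeta_s-\Delta)$, so that $D_t=1+\Delta+d_t-d_{t-1}$ for $t\in I$.
On $\mathcal B$ we then have $Z_t=d_t+z_t(\xi-d)$ for $0\leq t\leq N$, and the sample equals $\Phi(\xi-d)$.

Cover $I$ by at most $2N/b+1$ consecutive intervals of length $b$, the first of which starts at $\min I$.
Let $\mathcal E$ be the event that each of them contains exactly one $t$ with $\zeta_t=1$.
On $\mathcal E$ we have $|d_t|\leq h$ for all $t\in I$, because $b\Delta=h$.
Since $bp(1-p)^{b-1}\geq\vartheta/2$ for $p=\vartheta/b$,
\[\Q(\mathcal E)\geq(\vartheta/2)^{2N\eps^2/\Lambda+1}.\]

\medskip\noindent
\emph{Step 3:}
The function $\sqrt f$ is absolutely continuous on $\R$, and its derivative has $L^2$-norm $\pi/\tau$.
Hence, for $|y|\leq h$,
\[\int\sqrt{f(x)f(x+y)}\,dx\geq1-\frac{\pi^2h^2}{2\tau^2}\geq\exp\Big(-\frac{10h^2}{\tau^2}\Big),\]
where we used that $h^2/\tau^2=\eta/\Lambda^2\leq\frac1{16}$.
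Condition on a set $\mathcal T$ for which $\mathcal B$ holds, and fix $\zeta$ in $\mathcal E$.
The Hellinger affinity of the conditional laws of $(\xi_s)_{s\in I}$ and $(\xi_s-d_s)_{s\in I}$ is then at least
\[\exp(-80Nh^2/\tau^3)=\exp(-80N\eps^2/\Lambda^2).\]
Le Cam's inequality \cite[Lemma 2.3]{Tsybakov} states that $\int\min\{f_1,f_2\}\geq\frac12(\int\sqrt{f_1f_2})^2$ for any two densities.
We apply it and integrate over $\mathcal T$, which has the same law under $\P$ and $\Q$ and is independent of $\zeta$. This gives
\[\P(S^c)+\Q(S\,|\,\zeta)\geq\tfrac18\exp(-160N\eps^2/\Lambda^2).\]
Integrating over $\zeta$ in $\mathcal E$ and using \eqref{eq:Lambda},
\[\P(S^c)+\Q(S)\geq\frac\vartheta{16}\exp\Big(-\frac{N\eps^2}{2A}\Big).\]
As $N\eps^2\geq1/c$, this implies \eqref{eq:overlap} if $c$ is small in terms of $A$.
\end{proof}

\subsection{Regular exceedances and rare episodes}

In the second example, exceedances follow a clock that is reset about once in $\tau$ steps.
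The alternative law adds rare, long episodes of maximal loss.

\begin{proof}[Proof of Theorem \ref{thm:lower2}]
Since $\sqrt\eta\log(1/\eta)\leq1$, we have $\gamma\leq\sqrt\eta$ and $\tau\geq\kappa\geq1/c$.

\medskip\noindent
\emph{Step 1:}
Set
\[p:=\frac{\eps^2}{8A},\qquad g:=\Big\lfloor\frac\tau2\log\frac1\eta\Big\rfloor,\qquad
\nu:=\frac{1-(1-p)^g}{2},\qquad a:=\frac{\alpha-\nu}{1-\nu}.\]
Then $\frac\gamma{32A}\leq pg\leq\frac\gamma{16A}$, and therefore $\frac{\gamma}{128A}\leq\nu\leq\frac\gamma{32A}$.
In particular $a\in(0,1)$.

Let $(\Theta_t)$ be the stationary chain on $[0,1)$ that is reset to a fresh uniform value with probability $1/\tau$, and otherwise moves by $\Theta_t=\Theta_{t-1}+a$ modulo one.
Put $B_t:=\one_{\{\Theta_t<a\}}$.
Independently for each $t$, let $X_t^0$ equal $B_t$ with probability $1-\nu$, and a fresh uniform variable on $(0,1)$ otherwise.
Let $(\zeta_t)$ be an independent i.i.d.\ Bernoulli$(p)$ sequence.
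Under $\Q$ we set $X_t:=X^0_t$, and under $\P$ we set
\[X_t:=\max\{X_t^0,\zeta_{t-g+1},\dots,\zeta_t\}.\]

Both sequences are bounded functions of the Markov chain $(\Theta_t,X^0_t,\zeta_{t-g+1},\dots,\zeta_t)$.
Replace all randomness up to time $0$ by an independent copy.
This can change the chain at times $t\geq k$ only if there is no reset in $[1,k]$, or if $k<g$ and one of the two copies has $\zeta_s=1$ for some $-g<s\leq0$.
Since $4\nu\leq\sqrt\eta\leq e^{-g/\tau}$,
\[\beta(k)\leq e^{-k/\tau}+4\nu\one_{\{k<g\}}\leq2e^{-k/\tau}.\]
Thus both laws belong to $\mathcal M_\tau$.
Under either law, $X$ has atoms at $0$ and $1$ and a constant density of at least $\nu/2$ in between.
Its quantile function is therefore Lipschitz with constant $L:=2/\nu\leq256A/\gamma$.

\medskip\noindent
\emph{Step 2:}
Under $\P$ we have
\[\P(X=1)=2\nu+(1-2\nu)(\alpha-\nu)\geq\alpha-\nu+2\nu(1-\alpha)>\alpha,\]
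so that $q=\ES^\P_\alpha(X)=1$ and $\sig=\mu=0$.
Under $\Q$ we have $\Q(X=0)=1-\alpha$.
Hence $q=0$, $Y_t=X_t^0/\alpha$ and $\ES_\alpha^\Q(X)=\mu=1-\nu/(2\alpha)$.
The expected shortfalls thus differ by at least $\gamma/(256A\alpha)$.

To bound $\sig$ under $\Q$, note that $B_t-a=\Theta_{t-1}-\Theta_t$ if $t$ is not a reset.
If $t$ is a reset, the same identity holds with $\Theta_{t-1}$ replaced by the fractional part of $\Theta_t-a$.
Split $\{1,\dots,k\}$ into stretches, starting a new one at each reset.
The sum of $B_t-a$ over one stretch telescopes and lies in $[-1,1]$.
Given the reset times, these sums are independent and centred, so $\Var[B_1+\dots+B_k]\leq1+k/\tau$.
Given $(\Theta_t)$, the variables $X_t^0$ are independent, with mean $(1-\nu)B_t+\nu/2$ and variance at most $\nu$.
It follows that $\alpha^2\sig^2\leq1/\tau+\nu$.
Using $\nu\leq\gamma$ and $\eps^2\leq\gamma/\tau$,
\[\eps\sig+\eta^{3/2}\mu\leq\frac\gamma\alpha\Big(\frac1\kappa+\frac1{\sqrt\tau}+\sqrt\eta\Big)\leq3\sqrt c\,\frac\gamma\alpha .\]
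Hence $r_\P+r_\Q\leq(3A\sqrt c+512Ac)\gamma/\alpha$, and \eqref{eq:sep} holds if $c$ is small in terms of $A$.

\medskip\noindent
\emph{Step 3:}
If $\zeta_t=0$ for all $-g<t\leq N$, the two samples coincide.
This event is independent of $(X_t^0)$ and has probability
\[(1-p)^{N+g}\geq e^{-2p(N+g)}\geq\tfrac12\exp\Big(-\frac{N\eps^2}{4A}\Big).\]
Therefore $\P(S^c)+\Q(S)\geq\frac12\exp(-N\eps^2/(4A))$.
As $N\eps^2\geq1/c$, this gives \eqref{eq:overlap} for small $c$.
\end{proof}

\end{document}
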